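# Minimax Rates for Extremal Dependence from Sums and Maxima of a Random Number of Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the Pickands dependence function of a nonnegative random vector can be estimated from $n$ sums or maxima, each taken over an independent random number $N$ of copies. The vector has Pareto-type margins with known index $\beta$ and satisfies a second-order condition of known order $\rho$. The tail of $N$ is regularly varying with index $-\alpha\in(-1,0)$. When the counts are recorded and $\mathbb P(N=1)>0$, we determine the minimax risk up to constants for all $\alpha,\beta,\rho$. For counts with an asymptotically Pareto tail, maxima give the rate $n^{-\rho/(2\rho+\alpha)}$. Sums give the same rate if $\beta<2$, lose a power of $\ln n\,\ln\ln n$ if $\beta=2$, and lose a power of $n$ if $\beta>2$. When the counts are unrecorded and have a known Sibuya law, sums keep the rate of maxima if $\beta<1$. For $\beta>1$ and $\beta\rho<\min(1/2,1-1/\beta)$ we find their exact, slower rate. It is worse than that of $n$ unaggregated observations precisely when $\alpha+\beta>2$.

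**MSC:** Primary 62G32, 62C20; secondary 62G05, 60G70.

**Keywords:** Extremal dependence, Inverse problem, Minimax lower bound, Pickands dependence function, Random sum.

## 1. Introduction and background

Inference on multivariate extremes usually starts from individual observations, or from their maxima over blocks of a fixed size. This paper asks how much information on extremal dependence survives when the observations are aggregated over groups of random, heavy-tailed size.

We first fix the notation. Operations on vectors are componentwise and $|x|=\max_j|x_j|$. For a distribution function $F$ we put $\bar F=1-F$. The symbols $\lesssim,\gtrsim,\asymp$ denote inequalities up to positive constant factors, and $c,C$ are positive constants that may change from line to line.

Let $X$ be a random vector in dimension $d\ge2$ whose distribution $F$ lies in a max-domain of attraction. Its extremal dependence is described by the stable-tail dependence function $L$, which is homogeneous of order one and satisfies $|L(z)-L(z')|\le\sum_j|z_j-z_j'|$. The restriction $A$ of $L$ to the unit simplex $\mathcal S_d$ is the Pickands function. Given iid copies $X_1,X_2,\ldots$ and an independent count $N\ge1$, put
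$$
S_N=\sum_{i=1}^NX_i,\qquad M_N=\max_{1\le i\le N}X_i .
$$

Hashorva, Padoan and Rizzelli (2017) found the max-stable attractor of $(M_N,N)$. When $N$ has tail index $\alpha\in(0,1)$, they recover $A$ by inverting the dependence structure of this attractor, and they prove root-$n$ convergence for samples drawn exactly from it. They leave open both the theory for data that are only attracted to the limit and the extension to $S_N$.

Our first purpose is to find the best accuracy that these two extensions can have. Under a second-order condition, Theorem 2.1 gives lower bounds for $(M_N,N)$ and $(S_N,N)$, and matching upper bounds (assuming $\mathbb P(N=1)>0$ for sums). Sums are as informative as maxima exactly when the tail index $\beta$ of $X$ is below two. This includes the range $1<\beta<2$, where the attractor of $S_N$ is completely dependent whatever $A$ is, so that there is nothing to invert. Our estimator instead combines groups of all sizes up to a critical one.

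Our second purpose is to measure the value of recording $N$. For Sibuya counts with known $\alpha$, Theorem 2.3 shows that the rate does not depend on recording $N$ in the case of maxima, or of sums with $\beta<1$. For sums with $\beta>1$ and a sufficiently small second-order parameter, omitting $N$ costs a power of $n$, which we determine exactly.

The closest result for unaggregated data is the optimal rate $n^{-\rho/(2\rho+1)}$ of Drees and Huang (1998); see Bücher, Volgushev and Zou (2019) for blocks of deterministic size. Recovering the law of the terms from random sums is known as decompounding (Buchmann and Grübel, 2003; Bøgsted and Pitts, 2010). Belomestny, Morozova and Panov (2024) obtain minimax rates for a univariate density, with upper bounds that assume $\mathrm E N^2<\infty$. Kappus (2015) treats irregularly sampled Lévy processes. The loss of information on jumps in Gaussian regimes is studied in parametric models by Aït-Sahalia and Jacod (2008) and Duval and Hoffmann (2011). We know of no earlier minimax rates for extremal dependence from sums with infinite-mean counts.

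Section 2 states the main results. Section 3 constructs the models behind the lower bounds, and Section 4 the estimators. Section 5 discusses what remains open. All proofs are in the Appendix.

## 2. Main results

For $\beta,\rho>0$ and $K\geq1$, let $\mathcal F$ be the class of distributions $F$ on $[0,\infty)^d$ such that
$$
\big|\bar F(x)-L(\sigma x^{-\beta})\big|\le K\,x_\wedge^{-\beta(1+\rho)},\qquad x\in[1,\infty]^d,\quad x_\wedge=\min_jx_j, \tag{2.1}
$$
for some stable-tail dependence function $L$ and some $\sigma\in[1/K,K]^d$. This is a multivariate analogue of the class of Hall and Welsh (1984). No smoothness of $L$ is assumed. Throughout, $K$ exceeds a constant $K_0(d,\beta,\rho)$ and
$$
\bar F_N\ \text{ is regularly varying with index }-\alpha,\qquad \alpha\in(0,1). \tag{2.2}
$$

For an observable $D$, such as $(S_N,N)$, define the minimax root mean integrated squared error
$$
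\mathcal R_n(D)=\inf_{\widehat A}\ \sup_{F\in\mathcal F}\Big\{\mathrm E\int_{\mathcal S_d}\big(\widehat A(t)-A(t)\big)^2\,\mathrm dt\Big\}^{1/2}.
$$
The infimum is over estimators, possibly randomized, based on $n$ iid copies of $D$. Estimators and implicit constants may depend on $d,\beta,\rho,K$ and the law of $N$. All statements concern large $n$.

### 2.1 Recorded counts

Put
$$
m_\beta(T)=\begin{cases}T^\beta,&\beta<2,\\ T^2/(\ln T\,\ln\ln T),&\beta=2,\\ T^2/\ln T,&\beta>2.\end{cases}
$$
For $m(T)=T^\beta$ or $m(T)=m_\beta(T)$, let $T_n\to\infty$ satisfy
$$
n\,m(T_n)\,\bar F_N\big(m(T_n)\big)\asymp T_n^{\beta(1+2\rho)}. \tag{2.3}
$$
By regular variation, such a sequence exists and is unique up to constant factors.

**Theorem 2.1.** *Assume (2.2), and let $\beta,\rho>0$.*

1. *With $m(T)=T^\beta$ in (2.3),*
$$\mathcal R_n(M_N,N)\asymp\mathcal R_n(S_N,M_N,N)\asymp T_n^{-\beta\rho}.$$
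2. *With $m=m_\beta$ in (2.3), $\mathcal R_n(S_N,N)\gtrsim T_n^{-\beta\rho}$. If $\mathbb P(N=1)>0$, then*
$$\mathcal R_n(S_N,N)\asymp T_n^{-\beta\rho}.$$

The left-hand side of (2.3) has the order of $n\,\mathrm E\min\{N,m(T_n)\}$. Thus, for inference beyond the level $T$, an aggregate is worth about $\min\{N,m(T)\}$ individual observations.

**Corollary 2.2.** *If $y^\alpha\bar F_N(y)$ has a positive finite limit, with $\alpha\in(0,1)$, then $\mathcal R_n(M_N,N)\asymp n^{-\rho/(2\rho+\alpha)}$. If also $\mathbb P(N=1)>0$, then*
$$
\mathcal R_n(S_N,N)\asymp\begin{cases}
n^{-\rho/(2\rho+\alpha)},&\beta<2,\\[2pt]
\big\{(\ln n\,\ln\ln n)^{1-\alpha}/n\big\}^{\rho/(2\rho+\alpha)},&\beta=2,\\[2pt]
\big\{(\ln n)^{1-\alpha}/n\big\}^{\rho/(2\rho+1-2(1-\alpha)/\beta)},&\beta>2.
\end{cases}
$$

All these rates are faster than the unaggregated rate $\mathcal R_n(X)\asymp n^{-\rho/(2\rho+1)}$.

**Remark 2.1.** The corollary limits any extension of Theorem 4.1 of Hashorva et al. (2017) to $\mathcal F$. For counts as in the corollary, consider any estimator based on $k$ block maxima, each computed from $b$ copies of $(M_N,N)$. Its risk can be $O(k^{-1/2})$ uniformly over $\mathcal F$ only if $b\gtrsim k^{\alpha/(2\rho)}$.

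**Remark 2.2.** Let $\beta>1$, and let $\mu_j$ be the $j$th component of $\mathrm EX$. Karamata's Tauberian theorem gives $\mathbb P(S_{N,j}>\mu_jy)\sim\bar F_N(y)$; see also Robert and Segers (2008). By the law of large numbers, the intersection of these $d$ events also has probability asymptotic to $\bar F_N(y)$. Hence the extreme-value copula of $S_N$ carries no information on $A$.

### 2.2 Unrecorded counts

The Sibuya$(\alpha)$ law (Sibuya, 1979) has generating function $1-(1-u)^\alpha$. It satisfies (2.2), and $\mathbb P(N=k)\asymp k^{-1-\alpha}$. It is a natural reference model here, because the relation $\bar F_{M_N}=\bar F^{\,\alpha}$ holds exactly.

**Theorem 2.3.** *Let $N$ be Sibuya$(\alpha)$, with $\alpha\in(0,1)$.*

1. *For all $\beta,\rho>0$, $\mathcal R_n(M_N)\asymp n^{-\rho/(2\rho+\alpha)}$. If $\beta<1$, the same holds for $\mathcal R_n(S_N)$.*
2. *Let $\beta>1$ and $\gamma=2-(2-\alpha)/\beta$. For all $\rho>0$, $\mathcal R_n(S_N)\lesssim n^{-\rho/(2\rho+\gamma)}$. If*
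$$
\beta\rho<\min(1/2,\,1-1/\beta), \tag{2.4}
$$
*then $\mathcal R_n(S_N)\asymp n^{-\rho/(2\rho+\gamma)}$.*

We have $\gamma>1$ exactly when $\alpha+\beta>2$. In that case, under (2.4), the $n$ sums are less informative than $n$ individual observations, although they contain about $n^{1/\alpha}$ terms.

## 3. Least favourable models

As in Hall and Welsh (1984), we perturb a distribution only beyond a high level $T$. The difficulty is that the perturbation must remain hard to detect in groups that contain many terms beyond $T$.

### 3.1 A perturbation hidden by the other terms

Let $g$ be one of the densities
$$
\text{(a)}\ \ g(y)=30(y-1)^2(2-y)^2\,\mathbb 1(1<y<2),\qquad \text{(b)}\ \ g(y)=\tfrac12y^2e^{-y}\,\mathbb 1(y>0),
$$
and put $g_0=g^{\otimes d}$. Let $B\ge0$ be smooth, compactly supported in $(1,2)^d$ and positive at the centre of this cube. Put $h=\partial_1\partial_2B$, and scale $B$ so that $|h|\le g_0/2$. For $\theta\in[0,1]$, let $g_\theta=g_0+\theta h$.

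Let $\mathbb P(R>r)=r^{-\beta}$ for $r\ge1$. Given $R$, let $Y$ have density $g_0$ if $R\le T$ and $g_\theta$ if $R>T$. Denote the law of $X=RY$ by $F_\theta$. Write $\mathcal I(D)$ for the Fisher information on $\theta$ in a statistic $D$.

**Proposition 3.1.** *The following hold for large $T$, uniformly in $0\le\theta\le T^{-\beta\rho}$ and $l\ge1$.*

1. *$F_\theta\in\mathcal F$, and its margins do not depend on $\theta$. Its Pickands function is $A_0+\theta\Delta$, where $\Delta\not\equiv0$ is continuous and does not depend on $T$ or $\theta$.*
2. *With choice (a), $\ \mathcal I(S_l,M_l)\lesssim T^{-\beta}\min(l,T^\beta)$.*
3. *With choice (b), $\beta\ge2$, $m=m_\beta(T)$ and any fixed $\eta\in(0,1)$,*
$$\mathcal I(S_l)\lesssim T^{-\beta}\min(l,\,m^{1-\eta}l^\eta).$$

### 3.2 A perturbation hidden by the count

Let $\beta>1$, let $T$ be an integer, and let $F_0$ be as above with choice (a). For $0<\delta\le T^{-\beta\rho}$ put
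$$
w_k=\delta\max(k,T)^{-\beta},\qquad k\ge0.
$$
Let $\tau\ge1$ be an independent integer variable with $\mathbb P(\tau>k)=w_k$ for $k\ge1$, and let $F_*$ be the law of $S_\tau$ under $F_0$. An observation from $F_*$ is thus occasionally a long sum of observations from $F_0$. It follows that
$$
S_N\text{ under }F_*\ \text{ has the law of }\ S_{N^*}\text{ under }F_0,\qquad N^*=\tau_1+\dots+\tau_N, \tag{3.1}
$$
where the $\tau_i$ are iid copies of $\tau$.

**Proposition 3.2.** *Assume (2.4), and let $T$ be large.*

1. *$F_*\in\mathcal F$, and its Pickands function is at $L^2$-distance $\asymp\delta$ from $A_0$.*
2. *If $N$ is Sibuya$(\alpha)$, the $\chi^2$-divergence of the law of $N^*$ from that of $N$ is $\lesssim\delta^2T^{2-\alpha-2\beta}$.*

## 4. Inferring the Pickands function

Put $\Lambda(z)=L(\sigma z)$. For $z\ge0$ with $|z|=1$, define on $\mathbb R^d$
$$
r_z(x)=\max_jz_j^{1/\beta}x_j,\qquad \phi(x)=\min\{1,(r_z(x)/T-1)_+\}.
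$$
The function $\phi$ is $T^{-1}$-Lipschitz and vanishes on $\{|x|\le T\}$. Let $\kappa=\int_1^2u^{-\beta}\mathrm du$. By (2.1),
$$
\Lambda_T(z):=T^\beta\,\mathbb P(r_z(X)>T)=\Lambda(z)+O(T^{-\beta\rho}),\qquad \kappa^{-1}T^\beta\,\mathrm E\phi(X)=\Lambda(z)+O(T^{-\beta\rho}). \tag{4.1}
$$

Below we define estimators $\widehat\Lambda(z)$. Each is truncated to $[0,(d+1)K]$, set to zero if its construction fails, and extended to all $z\geq0$ by homogeneity. We estimate $\sigma_j=\Lambda(e_j)$ from one half of the sample and project the result on $[1/K,K]$. With the other half we compute
$$
\widehat A(t)=\widehat\Lambda(t/\widehat\sigma). \tag{4.2}
$$

### 4.1 Maxima

Let $I=\{i:T^\beta<N_i\le2T^\beta\}$, and let $\widehat p$ be the proportion of these groups whose maximum satisfies $r_z\le T$. Define $\widehat\Lambda(z)$ as the minimizer over $u\in[0,(d+1)K]$ of $|\Psi(u)-\widehat p|$, where
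$$
\Psi(u)=\frac1{\#I}\sum_{i\in I}(1-uT^{-\beta})^{N_i}.
$$
For unrecorded Sibuya counts, take instead $\widehat\Lambda(z)=T^\beta\widetilde p^{\,1/\alpha}$, where $\widetilde p$ is the proportion of all maxima with $r_z>T$.

### 4.2 Sums with recorded counts

Let $m=m_\beta(T)$. For small constants $\epsilon,\epsilon'>0$ put
$$
J=\lfloor\log_2(\epsilon m)\rfloor,\qquad k=\lceil\epsilon'n\bar F_N(m)\rceil,\qquad k_j=\lceil k\,2^{(J-j)\alpha/2}\rceil .
$$
Using only the counts, merge the groups into disjoint blocks, so that there are $2k_j$ blocks of exactly $2^j$ terms for each $j=0,\dots,J$. Lemma A.4 shows how to do this.

Use $k$ of the blocks of size $2^J$ to compute the componentwise median $b$ of their averages. Subtract $2^jb$ from each remaining block sum of size $2^j$. Call the results $U_{J,i}$, $i\le k$, and $U_{j,i},U'_{j,i}$, $i\le k_j$, for $j<J$. With $\psi(u)=\phi(u+b)$, define
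$$
\widehat\Theta=\frac1{2^Jk}\sum_{i=1}^k\psi(U_{J,i})+\sum_{j=0}^{J-1}\frac1{2^{j+1}k_j}\sum_{i=1}^{k_j}\big\{\psi(U_{j,i})+\psi(U'_{j,i})-\psi(U_{j,i}+U'_{j,i})\big\}, \tag{4.3}
$$
and $\widehat\Lambda(z)=T^\beta\widehat\Theta/\kappa$.

The first term treats a large block as a single extreme observation. The other terms remove the resulting bias exactly, using smaller and more numerous blocks. The telescoping device is that of multilevel Monte Carlo (Giles, 2008).

### 4.3 Sums with unrecorded Sibuya counts

Let $\beta\ne1$ and $\beta_1=\min(\beta,1)$. Fix an integer $q>1/\alpha$, and put $\alpha'=1/(q\alpha)$ and $a=\beta_1/q$.

Draw $N'$ from the Sibuya$(\alpha')$ law. Add up successive observed sums until $N'$ of them have been used, or one with $r_z\ge2T$ has been included. Repeat this with fresh data to obtain $n'=\lceil\epsilon nT^{a-\alpha\beta_1}\rceil$ totals, where $\epsilon>0$ is small. Let $\widehat\Theta$ be the U-statistic of these totals with kernel
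$$
\Phi(x_1,\dots,x_q)=-\sum_{I\subset\{1,\dots,q\}}(-1)^{\#I}\phi\Big(\sum_{i\in I}x_i\Big),
$$
and put $\widehat\Lambda(z)=T^\beta\widehat\Theta/\kappa$.

As in Bøgsted and Pitts (2010), we invert the generating function of the count. The additional aggregation makes this inverse a polynomial.

**Theorem 4.1.** *Consider any of the upper bounds in Theorems 2.1 and 2.3, under its assumptions. Choose $T$ so that $T^{-\beta\rho}$ has the order of the stated rate. Then the corresponding estimator (4.2) satisfies*
$$
\sup_{F\in\mathcal F}\ \sup_{t\in\mathcal S_d}\mathrm E\big(\widehat A(t)-A(t)\big)^2\lesssim T^{-2\beta\rho}.
$$

## 5. Discussion

Two mechanisms separate sums from maxima. With recorded counts, an extreme term can be masked by the fluctuations of the other terms, and this affects the rate from $\beta=2$ on. With unrecorded counts, an extreme term in the direction of the mean can be mistaken for many ordinary terms, and this is possible as soon as $\beta>1$.

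Several cases remain open. Theorem 2.3 concerns Sibuya counts only. For sums it omits $\beta=1$, and for $\beta>1$ we do not know whether its upper bound is sharp when (2.4) fails. The estimator (4.3) needs groups of size one, although the lower bound does not. Finally, our estimators use $\beta$ and $\rho$, and we have not studied adaptation or finite-sample performance.

## Appendix A: Proofs

### A.1 Standard tools

Let $\xi_i$ be finitely many independent centred real variables, let $s^2=\sum\mathrm E\xi_i^2$, and let $x>0$.

- **(T1)** For $p\ge2$, $\ \mathbb P(|\sum\xi_i|>x)\le C_px^{-p}\sum\mathrm E|\xi_i|^p+2\exp(-c_px^2/s^2)$ (the Fuk–Nagaev inequality; Nagaev, 1979).
- **(T2)** If $\xi_i\le b$ for all $i$, then $\mathbb P(\sum\xi_i\ge x)\le\{es^2/(bx)\}^{x/b}$ (Bennett, 1962).
- **(T3)** For $1\le p\le2$, $\ \mathrm E|\sum\xi_i|^p\le2\sum\mathrm E|\xi_i|^p$ (von Bahr and Esseen, 1965).

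We also use Karamata's theorem and Potter's bounds (Bingham, Goldie and Teugels, 1987, Ch. 1), and the following facts.

- **(T4)** Let $\mathsf H^2=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dP'})^2$, which is at most the $\chi^2$-divergence. Suppose two members of $\mathcal F$ have Pickands functions at $L^2$-distance $r$, and the corresponding laws of $D$ satisfy $\mathsf H^2\le1/(4n)$. Then $\mathcal R_n(D)\gtrsim r$ (Le Cam's method; Tsybakov, 2009, Ch. 2).
- **(T5)** A U-statistic with symmetric kernel $\Phi$ of order $q$, based on $n'\geq q$ iid observations, has variance at most $C_q\sum_{j=1}^q(n')^{-j}\mathrm E\Phi_j^2$. Here $\Phi_j$ is the conditional mean of $\Phi$ given its first $j$ arguments (Hoeffding, 1948).

Put $v(T)=T^{2-\beta}$, $\ln T$ or $1$ according as $\beta<2$, $\beta=2$ or $\beta>2$, and let $Q=T^{\beta-2}v(T)$. For large $T$ we have $m_\beta(T)\le T^2/v(T)\le T^\beta$. If $\beta<2$, then $Q=1$. If $\beta\ge2$, then $Q\to\infty$ and
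$$
m_\beta(T)\asymp\frac{T^2}{v(T)\ln Q}=\frac{T^\beta}{Q\ln Q}. \tag{A.1}
$$

### A.2 Proofs of Theorem 2.1, Corollary 2.2 and Theorem 2.3

The upper bounds follow from Theorem 4.1.

For the lower bounds in Theorem 2.1, compare $F_0$ with $F_\delta$, where $T=T_n$ and $\delta=\epsilon T^{-\beta\rho}$. Given $N=l$, the density of the aggregate relative to its law at $\theta=0$ is a polynomial in $\theta$, bounded below by $2^{-l}$. Differentiating its square root and applying Cauchy–Schwarz shows that the conditional value of $\mathsf H^2$ is at most $\delta^2\sup_{\theta\le\delta}\mathcal I/4$.

For sums with $\beta\ge2$ use Proposition 3.1(3), and otherwise use Proposition 3.1(2). Take $\eta=\alpha/2$ and $m=m(T)$. Averaging over $N$ and applying Karamata's theorem and (2.3), we get
$$
\mathsf H^2\lesssim\delta^2T^{-\beta}\,\mathrm E\min(N,m^{1-\eta}N^\eta)\lesssim\delta^2T^{-\beta}m\bar F_N(m)\asymp\epsilon^2/n .
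$$
For small $\epsilon$, (T4) and Proposition 3.1(1) give the lower bounds. Solving (2.3) gives Corollary 2.2.

The same argument with $\mathcal I(X)\lesssim T^{-\beta}$ gives $\mathcal R_n(X)\gtrsim n^{-\rho/(2\rho+1)}$. By (4.1), empirical exceedance frequencies attain this rate.

The lower bounds in Theorem 2.3(1) follow from Theorem 2.1(1). For part 2, take $T=\lceil n^{1/(\beta(2\rho+\gamma))}\rceil$ and $\delta=\epsilon T^{-\beta\rho}$. By (3.1), data processing and Proposition 3.2(2), the laws of $S_N$ under $F_0$ and $F_*$ satisfy $\mathsf H^2\lesssim\delta^2T^{-\beta\gamma}\asymp\epsilon^2/n$. Now apply (T4) and Proposition 3.2(1). ∎

### A.3 Proof of Proposition 3.1

#### A.3.1 The extremal dependence

All univariate margins of $h$ vanish. Hence the margins of $F_\theta$ do not depend on $\theta$, and
$$
L_\theta(z)=\sigma_0^{-1}\int\max_j(z_jy_j^\beta)\,g_\theta(y)\,\mathrm dy,\qquad\sigma_0=\int y^\beta g(y)\,\mathrm dy,
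$$
is a stable-tail dependence function. With $W=\max_j(y_j/x_j)^\beta$ we have
$$
\bar F_\theta(x)=\int\min(1,W)\,g_0+\theta\int\min(T^{-\beta},W)\,h,\qquad L_\theta(\sigma_0x^{-\beta})=\int Wg_\theta. \tag{A.2}
$$
Since $0\le W-\min(u,W)\le u^{-\rho}W^{1+\rho}$ for $u>0$, these two quantities differ by at most
$$
(1+\theta T^{\beta\rho})\,x_\wedge^{-\beta(1+\rho)}\int|y|^{\beta(1+\rho)}g_0 .
$$
Thus $F_\theta\in\mathcal F$ if $K_0$ is large enough.

We have $\Delta(t)=\sigma_0^{-1}\int\max_j(t_jy_j^\beta)h$. This is nonzero at $(1/2,1/2,0,\dots,0)$, because integration by parts gives
$$
\int\max(y_1,y_2)^\beta\,\partial_1\partial_2B=-\beta\int y_1^{\beta-1}B(y_1,y_1,y_3,\dots,y_d)\,\mathrm dy_1\,\mathrm dy_3\cdots\mathrm dy_d<0 .
$$
This proves part 1.

#### A.3.2 Preliminary results

The score of the complete data $(R_i,Y_i)_{i\le l}$ is
$$
\Sigma=\sum_{i=1}^ls_i,\qquad s_i=\mathbb 1(R_i>T)\,(h/g_\theta)(Y_i).
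$$
Given the radii $R_i$, the $s_i$ are independent and centred, and $|s_i|\le\mathbb 1(R_i>T)$. For any statistic $D$ of these data,
$$
\mathcal I(D)=\mathrm E\{\mathrm E(\Sigma\mid D)^2\}\le lT^{-\beta}. \tag{A.3}
$$

The first lemma uses the weighted combination of location scores familiar from Stam's (1959) inequality.

**Lemma A.1.** *Condition on the radii. For a nonempty $I\subset\{1,\dots,l\}$ put $Z=\sum_IR_iY_i$, $V_I=\sum_IR_i^2$ and $V_I'=\sum_IR_i^2\mathbb 1(R_i>T)$. Then*
$$
\mathrm E\Big\{\mathrm E\Big(\sum_Is_i\,\Big|\,Z\Big)^2\Big\}\lesssim V_I'/V_I .
$$

*Proof.* Let $f_i$ be the density of $Y_i$. It is continuously differentiable, and $\ell_i=-(\partial_1f_i/f_i)(Y_i)$ is centred with uniformly bounded variance. Put $u=-\partial_2B/g_\theta$, extended by zero outside the support of $B$. Then $u$ and $\partial_1u$ are uniformly bounded, $\int ug_\theta=0$, and $h=-\partial_1(ug_\theta)$.

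Let $U=\sum_IR_i\mathbb 1(R_i>T)u(Y_i)$, and let $f$ be smooth with compact support. Note that $\partial_1f(Z)=V_I^{-1}\sum_IR_i\,\partial\{f(Z)\}/\partial Y_{i,1}$. Two integrations by parts give
$$
\mathrm E\Big[f(Z)\sum_Is_i\Big]=\mathrm E[\partial_1f(Z)\,U]=\frac1{V_I}\mathrm E\Big[f(Z)\Big\{U\sum_IR_i\ell_i-\sum_IR_i^2\mathbb 1(R_i>T)\,\partial_1u(Y_i)\Big\}\Big].
$$
For independent centred pairs $(a_i,b_i)$,
$$
\mathrm E\Big(\sum a_i\sum b_i\Big)^2\le\sum\mathrm Ea_i^2b_i^2+3\sum\mathrm Ea_i^2\sum\mathrm Eb_i^2 .
$$
So the first term in braces has second moment $\lesssim V_I'V_I$. The second term is bounded in absolute value by $CV_I'\le C(V_I'V_I)^{1/2}$. The claim follows from Cauchy–Schwarz, since such functions $f$ are dense in $L^2$ of the law of $Z$. ∎

**Lemma A.2.** *With choice (b), for all $\theta\in[0,1]$ and $u\in[0,\infty)^d$,*
$$
\int_{(0,\infty)^d}\frac{g_\theta(y-u)^2}{g_\theta(y)}\,\mathrm dy\le e^{C|u|^2}.
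$$

*Proof.* In one dimension, the inequality $(1+x)^{-2}\le1-2x+3x^2$ for $x\ge0$ gives
$$
\int\frac{g(y-u)^2}{g(y)}\,\mathrm dy=e^u\int\Big(1+\frac uy\Big)^{-2}g(y)\,\mathrm dy\le e^u\big(1-u+\tfrac32u^2\big)\le e^{3u^2/2}.
$$
The function $h(\cdot-u)-h$ is bounded by $C|u|$. It is supported on a subset of $[1,2+|u|]^d$ of volume at most two, where $1/g_0\le Ce^{d|u|}$. As $g_\theta\ge g_0/2$, the integral in the statement equals
$$
1+\int\frac{\{g_\theta(y-u)-g_\theta(y)\}^2}{g_\theta(y)}\,\mathrm dy\le1+4\big(e^{3d|u|^2/2}-1\big)+C|u|^2e^{d|u|}.
$$
This is at most $e^{C|u|^2}$ for a larger $C$. ∎

#### A.3.3 Proof of part 2

Let $I=\{i:2R_i<\max_{i'}R_{i'}\}$. Since $Y_i\in[1,2]^d$, no term with $i\in I$ attains a componentwise maximum. So $(S_l,M_l)$ is a function of the radii, the vectors $(Y_i)_{i\notin I}$ and $\sum_IR_iY_i$. By conditional independence and Lemma A.1,
$$
\mathcal I(S_l,M_l)\le C+\mathrm E\,\#I^c=C+l\int_0^1(1-2^{-\beta}u)^{l-1}\,\mathrm du\le C+2^\beta.
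$$
Together with (A.3), this proves part 2.

#### A.3.4 Proof of part 3

By (A.3) we may assume $l>m$, so that $l\geq T$. Put $V=\sum_{i=2}^lR_i^2\ge l-1$. We claim that
$$
\mathbb P\big(V<l\,v(T)/4\big)\le e^{-\sqrt l}. \tag{A.4}
$$
For $\beta>2$ the event is empty. For $\beta=2$ we have $1-\mathrm Ee^{-\lambda R^2}\sim\lambda\ln(1/\lambda)$ as $\lambda\downarrow0$. Chernoff's bound with $\lambda=l^{-1/2}$ gives $\mathbb P(V<l\ln l/4)\le\exp\{-(1/4+o(1))\sqrt l\,\ln l\}$, which implies (A.4).

*Case $l\ge mQ^{1/4}$.* Apply Lemma A.1 to all $l$ terms. Use symmetry, the inequality $\min(1,x)\le x^{1-\eta/2}$ and (A.4) to get
$$
\mathcal I(S_l)\lesssim l\,\mathrm E\{R^{2-\eta}\mathbb 1(R>T)\}\,\mathrm EV^{\eta/2-1}\lesssim l\,T^{2-\eta-\beta}\{l\,v(T)\}^{\eta/2-1}\le Q^{-1}(l/m)^{\eta/2}.
$$
In this case $\ln Q\lesssim(l/m)^{\eta/2}$. By (A.1), the bound is therefore $\lesssim mT^{-\beta}(l/m)^\eta$, as required.

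*Case $m<l<mQ^{1/4}$.* For a small constant $\epsilon$, put $T'=T\max\{1,\epsilon(l/m)^{1/2}\}$. Write $\Sigma=\Sigma'+\Sigma''$, where $\Sigma''$ collects the terms with $R_i>T'$. As $\beta\ge2$,
$$
\mathrm E(\Sigma'')^2\le l(T')^{-\beta}\le\epsilon^{-\beta}mT^{-\beta}.
$$
It remains to bound $\mathrm E\{\mathrm E(\Sigma'\mid S_l)^2\}$. We may assume $T'>T$, since otherwise $\Sigma'=0$.

Let $f$ be a Borel function with $\mathrm Ef(S_l)^2\le1$, and put $S'=X_2+\dots+X_l$. If the first term of $\Sigma'$ is nonzero, then $X_1\in[T,2T']^d$. By symmetry,
$$
|\mathrm E\{f(S_l)\Sigma'\}|\le lT^{-\beta}\sup_{x\in[T,2T']^d}\mathrm E|f(x+S')|. \tag{A.5}
$$
Since $\mathbb P(X_1\in[0,1]^d)\ge c$, there is a point $x_0\in[0,1]^d$ with $\mathrm Ef(x_0+S')^2\le C$. For $x$ as in (A.5), we spread the displacement $x-x_0\ge0$ over the other terms:
$$
x+S'=x_0+\sum_{i=2}^lR_i\{Y_i+(x-x_0)R_i/V\}.
$$
Given the radii, Lemma A.2 bounds the second moment of the likelihood ratio of these shifts by $\exp(C|x-x_0|^2/V)$. By Cauchy–Schwarz, (A.4) and (A.1),
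$$
\{\mathrm E|f(x+S')|\}^2\lesssim\mathrm E\,e^{C(T')^2/V}\le e^{C\epsilon^2\ln Q}+e^{CT^2/m-\sqrt l}\lesssim Q^{1/4}.
$$
The last step holds for small $\epsilon$, because $T^2/m\le(\ln T)^2$ and $l\ge T$. Taking the supremum over $f$ in (A.5), we obtain
$$
\mathrm E\{\mathrm E(\Sigma'\mid S_l)^2\}\lesssim(lT^{-\beta})^2Q^{1/4}\lesssim Q^{-5/4}\lesssim mT^{-\beta}.
$$
Hence $\mathcal I(S_l)\lesssim mT^{-\beta}$, which completes the proof. ∎

### A.4 Proof of Proposition 3.2

#### A.4.1 The tail of $F_*$

All constants in this subsection depend only on $d,\beta,\rho$. Put $p=1/(1-\beta\rho)$. By (2.4),
$$
1<p<\min(\beta,2),\qquad p-1\ge1-1/p=\beta\rho .
$$
Also $\mathrm E\tau^p\lesssim1$ and $\mathrm E\tau-1\lesssim\delta$. The probabilities $\pi_k=\mathbb P(\tau=k)$ vanish for $2\le k\le T$, and are $\lesssim\delta k^{-\beta-1}$ for $k>T$.

Let $\mu\ge1$ be the common mean of the margins of $F_0$. Put $y=x_\wedge/\mu$ and $\nu(x)=L_0(\sigma_0x^{-\beta})\lesssim y^{-\beta}$. By (A.2), $\bar F_0\le\nu$, with equality when $x_\wedge\ge2$. We show that
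$$
\big|\bar F_*(x)-\nu(x)\,\mathrm E\tau-\delta y^{-\beta}\big|\lesssim y^{-\beta(1+\rho)},\qquad x_\wedge\ge1. \tag{A.6}
$$

If $y\le2T$, this follows from Proposition 3.1(1), the bound $|\bar F_*-\bar F_0|\le\delta T^{-\beta}$, and $\delta\lesssim y^{-\beta\rho}$. So let $y>2T$, and write $\bar F_*(x)=\sum_k\pi_k\mathbb P(S_k\not\le x)$, with the sums taken under $F_0$.

*Terms with $k\le y/2$.* We claim that
$$
|\mathbb P(S_k\not\le x)-k\nu(x)|\lesssim k^2y^{-\beta-1}. \tag{A.7}
$$
In one direction, $\mathbb P(S_k\not\le x)\ge\mathbb P(M_k\not\le x)\ge k\nu(x)-k^2\nu(x)^2$, and $2\beta>\beta+1$.

For the other direction, put $\zeta=(p-1)/(2\beta+2)$. After truncation at $\zeta x_\wedge$, each coordinate of $S_k$ has mean at most $x_\wedge/2$ and variance $\lesssim ky^{2-p}\le y^{3-p}$. So (T2) gives
$$
\mathbb P\big(S_k\not\le x,\ |M_k|\le\zeta x_\wedge\big)\lesssim y^{(1-p)/(2\zeta)}=y^{-\beta-1}.
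$$
Moreover, for every $u\in[0,\infty)^d$,
$$
\mathbb P\big(|X|>\zeta x_\wedge,\ X+u\not\le x\big)\le\nu(x)+C|u|y^{-\beta-1}.
$$
If $|u|\le x_\wedge/2$, this follows from $x-u\ge(1-|u|/x_\wedge)x$ and the homogeneity of $\nu$. Otherwise it follows from $\mathbb P(|X|>\zeta x_\wedge)\lesssim y^{-\beta}$. Apply it with $u$ equal to the sum of the other $k-1$ terms, whose norm has mean $\lesssim k$. A union bound over the $k$ terms proves (A.7).

Consequently, $\sum_{k\le y/2}\pi_k\mathbb P(S_k\not\le x)$ differs from $\nu(x)\mathrm E\tau$ by at most a constant times
$$
y^{-\beta-1}\mathrm E\{\tau^2\mathbb 1(\tau\le y/2)\}+y^{-\beta}\mathrm E\{\tau\mathbb 1(\tau>y/2)\}\lesssim y^{-\beta+1-p}.
$$

*Terms with $k>y/2$.* By (T3),
$$
|\mathbb P(S_k\not\le x)-\mathbb 1(k>y)|\le\mathbb P\big(|S_k-\mathrm ES_k|\ge\mu|k-y|\big)\lesssim\min(1,k|k-y|^{-p}).
$$
Multiply by $\pi_k$ and sum. The range $y/2<k\le2y$ contributes $\lesssim y^{-\beta-1+1/p}$, and the range $k>2y$ contributes $\lesssim y^{-\beta+1-p}$. Finally, $\mathbb P(\tau>y)=\delta y^{-\beta}+O(y^{-\beta-1})$. This proves (A.6).

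Since $y^{-\beta}=\mu^\beta\max_jx_j^{-\beta}$, the law $F_*$ satisfies (2.1) with all scale constants equal to $\sigma_*=\sigma_0\mathrm E\tau+\delta\mu^\beta\asymp1$. Its Pickands function is
$$
A_*(t)=(1-\lambda)A_0(t)+\lambda\max_jt_j,\qquad\lambda=\delta\mu^\beta/\sigma_*\asymp\delta .
$$
The coordinates of $Y$ are independent and nondegenerate under $g_0$, so $A_0(t)\not\equiv\max_jt_j$. Part 1 follows.

#### A.4.2 The law of $N^*$

Let $G(u)=\mathrm Eu^\tau$ and $w(u)=\sum_{k\ge1}w_ku^k$, so that $1-G(u)=(1-u)\{1+w(u)\}$. The generating function of $N^*$ is $1-(1-G)^\alpha$, and its derivative is
$$
\alpha(1-u)^{\alpha-1}\,\{1+w(u)\}^{\alpha-1}\,G'(u). \tag{A.8}
$$
We have $\sum_{i\ge0}w_i\lesssim\delta T^{1-\beta}\to0$. Hence, for large $T$,
$$
\sum_{i=0}^kw_iw_{k-i}\le2^{\beta+1}w_k\sum_{i\ge0}w_i\le w_k/2 .
$$
The binomial coefficients of exponent $\alpha-1$ are at most one in modulus. So the $k$th coefficient of $(1+w)^{\alpha-1}-1$ is at most $2w_k$ in modulus. That of $G'-1$ is $O(w_k)$, by the bounds on $\pi_k$. Thus the product of the last two factors in (A.8) is $1+\sum_{k\ge0}\varepsilon_ku^k$, with $|\varepsilon_k|\lesssim w_k$.

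The coefficient of $u^{k-1}$ in $\alpha(1-u)^{\alpha-1}$ is $k\,\mathbb P(N=k)\asymp k^{-\alpha}$. Therefore
$$
k\,|\mathbb P(N^*=k)-\mathbb P(N=k)|\lesssim\sum_{i=0}^{k-1}(k-i)^{-\alpha}w_i\lesssim k^{-\alpha}\sum_{i=0}^{k-1}w_i\lesssim k^{-\alpha}\delta T^{-\beta}\min(k,T).
$$
The second step is Chebyshev's inequality for oppositely ordered sequences. The $\chi^2$-divergence is thus
$$
\lesssim\delta^2T^{-2\beta}\,\mathrm E\min(N,T)^2\lesssim\delta^2T^{2-\alpha-2\beta}.\qquad∎
$$

### A.5 Proof of Theorem 4.1

We have $|\Lambda(t/\widehat\sigma)-A(t)|\le K|\widehat\sigma-\sigma|$, and the two halves of the sample are independent. It therefore suffices to prove that
$$
\mathrm E\{\widehat\Lambda(z)-\Lambda(z)\}^2\lesssim T^{-2\beta\rho}, \tag{A.9}
$$
uniformly in $F\in\mathcal F$ and $|z|=1$. Halving the sample affects only constants. By (2.1), $\mathbb P(|X|>x)\lesssim x^{-\beta}$ for all $x>0$, uniformly over $\mathcal F$.

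#### A.5.1 Maxima

Given the counts, $\widehat p$ has mean $\Psi(\Lambda_T(z))$ and variance at most $1/\#I$. The interval $[0,(d+1)K]$ contains $\Lambda_T(z)$, and $|\Psi'|\ge c$ on it. As $\#I$ is binomial with mean $\asymp n\bar F_N(T^\beta)\asymp T^{2\beta\rho}$,
$$
\mathrm E\{\widehat\Lambda(z)-\Lambda_T(z)\}^2\lesssim\mathrm E(1+\#I)^{-1}\lesssim T^{-2\beta\rho}.
$$

For unrecorded Sibuya counts, $T^{\alpha\beta}\widetilde p$ has mean $\Lambda_T(z)^\alpha$ and variance $\lesssim T^{\alpha\beta}/n\asymp T^{-2\beta\rho}$. The map $u\mapsto u^{1/\alpha}$ is Lipschitz on bounded intervals. In both cases, (4.1) gives (A.9).

#### A.5.2 Sums with recorded counts

Let $b_T=\mathrm E\{X\mathbb 1(|X|\le T)\}$. Then $|b_T|=o(T)$, uniformly over $\mathcal F$.

**Lemma A.3.** *If $\epsilon$ is small, $T$ is large and $1\le l\le\epsilon m$, then*
$$
\mathrm E\min\big(1,|S_l-lb_T|^2/T^2\big)\lesssim l/m,\qquad\mathbb P\big(|S_l-lb_T|>T/8\big)\le ClT^{-\beta}\le1/4 .
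$$

*Proof.* Outside an event of probability $\lesssim lT^{-\beta}$, the vector $S_l-lb_T$ is the sum of the centred vectors $X_i\mathbb 1(|X_i|\le T)-b_T$. These have second moment $\lesssim v(T)$ and absolute moment of order $\beta+2$ at most $CT^2$. The first bound follows from $m\le T^2/v(T)\le T^\beta$.

By (T1) with $p=\beta+2$, the probability is at most $ClT^{-\beta}+2d\,e^{-c\omega}$, where $\omega=T^2/\{lv(T)\}$. For small $\epsilon$ we have $e^{-c\omega/2}\le1/Q$. This is trivial if $\beta<2$, and follows from (A.1) otherwise. Hence $e^{-c\omega}\lesssim1/(\omega Q)=lT^{-\beta}$. Finally, $lT^{-\beta}\le\epsilon$. ∎

**Lemma A.4.** *If $\mathbb P(N=1)>0$ and $\epsilon'$ is small, the blocks of Section 4.2 can be formed with probability at least $1-Ce^{-ck}$.*

*Proof.* Say that a group is of class $i\geq0$ if its size lies in $(2^{i-1},2^i]$, and let $p_i$ be the probability of this class. Then $p_0>0$, and $p_i\sim(2^\alpha-1)\bar F_N(2^i)$ as $i\to\infty$. By Potter's bounds there is an $i_0\ge1$ such that
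$$
p_i\gtrsim2^{(J-i)\alpha/2}\bar F_N(m)\qquad\text{for }i=0\text{ and for }i_0\le i\le J .
$$

Fill each block as follows. While the number $r$ of missing terms is at least $2^{i_0}$, add an unused group of class $\lfloor\log_2r\rfloor$. Then complete the block with groups of size one.

A block of size $2^j$ uses at most two groups from each class $i\in[i_0,j]$, and fewer than $2^{i_0}$ from class $0$. So the total demand on class $i$ is $\lesssim\sum_{j\ge i}k_j\lesssim k2^{(J-i)\alpha/2}$. For small $\epsilon'$ this is at most $np_i/2$. By Chernoff's bound, class $i$ runs out with probability at most $e^{-np_i/8}$. These probabilities sum to at most $Ce^{-ck}$ over the classes used. ∎

By (2.3), $k\asymp T^{\beta(1+2\rho)}/m\ge T^{2\beta\rho}$. As $\widehat\Lambda$ is bounded, events of probability $Ce^{-ck}$ can be ignored in (A.9).

Condition on counts for which the blocks can be formed. The block sums are then independent, and those of size $2^j$ have the law of $S_{2^j}$. By Lemma A.3 and Hoeffding's inequality, with probability at least $1-e^{-k/8}$ more than half of the averages defining $b$ lie within $T2^{-J-3}$ of $b_T$. On this event
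$$
|b-b_T|\le T2^{-J-3},\qquad|b|\le T/2 .
$$
Condition also on such a value of $b$.

Put $\vartheta_j=2^{-j}\mathrm E\psi(S_{2^j}-2^jb)$. The mean of (4.3) is
$$
\vartheta_J+\sum_{j<J}(\vartheta_j-\vartheta_{j+1})=\vartheta_0=\mathrm E\phi(X).
$$

To bound the variance, let $U,U'$ be independent copies of $S_{2^j}-2^jb$. Lemma A.3 gives
$$
\mathbb P(|U|>T/4)\lesssim2^jT^{-\beta},\qquad\mathrm E\min(1,|U|^2/T^2)\lesssim2^j/m .
$$
The function $\psi$ takes values in $[0,1]$, is $T^{-1}$-Lipschitz and vanishes on $\{|u|\le T/2\}$. Hence $\Gamma=\psi(U)+\psi(U')-\psi(U+U')$ vanishes if $|U|$ and $|U'|$ are both at most $T/4$. Also $|\Gamma|\le2\min(1,|U|/T,|U'|/T)$. By symmetry and independence,
$$
\mathrm E\Gamma^2\le8\,\mathbb P(|U|>T/4)\,\mathrm E\min(1,|U'|^2/T^2)\lesssim4^jT^{-\beta}/m .
$$
Likewise $\mathrm E\psi(U_{J,1})^2\lesssim2^JT^{-\beta}$. The summands in (4.3) are independent, so
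$$
\operatorname{Var}\widehat\Theta\lesssim\frac{T^{-\beta}}m\sum_{j=0}^J\frac1{k_j}\lesssim\frac{T^{-\beta}}{mk}\asymp T^{-2\beta(1+\rho)}.
$$
With (4.1), this gives (A.9).

#### A.5.3 Sums with unrecorded counts

Here $n\asymp T^{2\beta\rho+2\beta-2\beta_1+\alpha\beta_1}$. Suppose first that the supply of observed sums is unlimited. The stopped totals are then iid.

All terms are nonnegative, so $\phi$ equals one at any total that includes a vector with $r_z\ge2T$. Completing each stopped total to $N'$ summands, with independent additional copies of $S_N$, therefore does not change $\widehat\Theta$. By composition of generating functions, a completed total $Z$ is a sum of a Sibuya$(1/q)$ number of copies of $X$. Writing $\delta_0$ for the unit mass at the origin, the law $P$ of $Z$ thus satisfies $(\delta_0-P)^{*q}=\delta_0-F$. Hence $\mathrm E\widehat\Theta=\mathrm E\phi(X)$.

As $\beta\ne1$, for $\lambda>0$ we have
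$$
1-\mathrm Ee^{-\lambda\|Z\|_1}=\big(1-\mathrm Ee^{-\lambda\|X\|_1}\big)^{1/q}\lesssim\lambda^{\beta_1/q}=\lambda^a .
$$
So the variables $u_i=\min(1,|Z_i|/T)$ satisfy $\mathbb P(u_i>r)\lesssim(rT)^{-a}$.

Pairing the subsets that differ only in the index $i$ shows that $|\Phi(Z_1,\dots,Z_q)|\le2^{q-1}u_i$ for each $i$. For $1\le j\le q$, put $u=\min_{i\le j}u_i$. Since $(q-j)a<1$,
$$
|\Phi_j|\lesssim\int_0^u(rT)^{-(q-j)a}\,\mathrm dr\lesssim T^{-(q-j)a}u^{1-(q-j)a}.
$$
Since $(2q-j)a<2$,
$$
\mathrm E\Phi_j^2\lesssim T^{-2(q-j)a}\int_0^1r^{1-2(q-j)a}(rT)^{-ja}\,\mathrm dr\lesssim T^{-2\beta_1+ja}.
$$
As $n'T^{-a}\asymp nT^{-\alpha\beta_1}\to\infty$, (T5) gives
$$
\operatorname{Var}\widehat\Theta\lesssim T^{-2\beta_1+\alpha\beta_1}/n\asymp T^{-2\beta(1+\rho)}.
$$

It remains to check that $n$ observed sums suffice. We first show that
$$
\mathbb P\big(r_z(S_N)\ge2T\big)\gtrsim T^{-\alpha\beta_1}. \tag{A.10}
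$$
Choose $j$ with $z_j=1$. If $\beta<1$, (A.10) follows from $S_N\ge M_N$, the identity $\bar F_{M_N}=\bar F^{\,\alpha}$ and (2.1). If $\beta>1$, (2.1) shows that the $j$th coordinate of $X$ exceeds one with probability at least $c$. Then $\mathbb P(S_{l,j}\ge2T)\ge1/2$ for all $l\ge CT$, and (A.10) follows from $\bar F_N(CT)\asymp T^{-\alpha}$.

By (A.10), the number of observed sums used for one total exceeds $i\geq1$ with probability $\lesssim i^{-\alpha'}\exp(-c\,iT^{-\alpha\beta_1})$. Its mean is therefore $\lesssim T^{\alpha\beta_1-a}$, and its second moment is $\lesssim T^{2\alpha\beta_1-a}$. For small $\epsilon$, the $n'$ totals use at most $n/2$ observed sums in expectation. By Chebyshev's inequality, they need more than $n$ with probability
$$
\lesssim n'T^{2\alpha\beta_1-a}/n^2\asymp T^{\alpha\beta_1}/n\lesssim T^{-2\beta\rho}.
$$
Since $\widehat\Lambda$ is bounded, (4.1) gives (A.9). ∎
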